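\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}{Proposition}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}{Definition}
\newtheorem{rmrk}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\title[Optimal oracle inequalities for hold-out selection]{Optimal oracle inequalities for hold-out selection of Markov prediction models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the hold-out choice among $N$ one-step prediction functions of a Markov chain, when the $m$ validation observations directly follow the learning sample. Garnier, Langhendries and Rynkiewicz proved that this choice adapts to the noise condition if the chain is uniformly ergodic. Their remainder carries a factor that can be as large as the cube of the mixing time. We remove this factor. The remainder is that of independent data plus a term of order $(\gamma^{-1}\ln N+T)/m$, where $\gamma$ is the singular value gap of the chain and $T$ is a hitting time of large sets. The chain may be periodic and need not be uniformly ergodic. Under the Mammen--Tsybakov condition, the bound is minimax optimal up to a numerical constant. For every chain with a positive margin, we also show that our conditions on $\gamma$ and $T$ are necessary for a remainder of order $1/m$.
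\end{abstract}

\maketitle

\section{Introduction}

A forecaster who has fitted $N$ models to the beginning of a time series usually compares them on the next $m$ observations and keeps the one with the smallest error. For independent data, this hold-out rule is well understood. It adapts to the noise condition of Mammen and Tsybakov \cite{Mammen} (see Blanchard and Massart \cite{Blanchard} and Boucheron et al.\ \cite{Boucheron}), and lower bounds under such conditions were given by Massart and N\'ed\'elec \cite{Nedelec} and Lecu\'e \cite{Lecue}. Garnier, Langhendries and Rynkiewicz \cite[Theorem 5.1]{Garnier} extended the adaptivity to the prediction of the next state of a discrete, uniformly ergodic Markov chain. They bound the expected excess loss of the selected function by $1+\theta$ times that of the best candidate, plus a remainder of order
\begin{equation}\label{old}
\left(\frac{t_{mix}}{\gamma_{ps}^2}\,\frac{\tau_m^*}{\theta}+\frac{t_{mix}}{\gamma_{ps}\,m}\right)\ln(12N).
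\end{equation}
Here $\tau^*_m$ is the rate attached to the noise condition, $t_{mix}$ is the mixing time, and $\gamma_{ps}$ is the pseudo spectral gap of Paulin \cite{Paulin}.

Fast rates for mixing data have been obtained in other settings, for instance by Alquier and Wintenberger \cite{Alquier}, Deb and Mukherjee \cite{Deb}, and Brock and Nagler \cite{Brock}. For the square loss, it is known that dependence need not affect the leading term: see Simchowitz et al.\ \cite{Simchowitz} for linear systems, and Ziemann and Tu \cite{ZiemannTu} and Ziemann et al.\ \cite{Ziemann} for classes satisfying a comparison of norms. We borrow from \cite{Simchowitz,ZiemannTu} the idea of treating the noise as a martingale and using ergodicity only for the design. Van der Laan et al.\ \cite{Laan} also combine martingale and Markov chain inequalities, to select models in off-policy evaluation. Our measure of dependence is the singular value gap studied by Chatterjee \cite{Chatterjee}. Bernstein-type inequalities under this gap are due to Huang and Li \cite{Huang} and Zhu \cite{Zhu}. Hitting times of large sets were related to mixing times by Oliveira \cite{Oliveira} and Peres and Sousi \cite{Peres}, and to relaxation times by Hermon \cite{Hermon}. To our knowledge, neither the optimal remainder of the hold-out rule for Markov chains nor the class of chains on which it is fast has been determined.

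This paper addresses both questions. We replace \eqref{old} by
\begin{equation}\label{new}
\theta\,\tau^*_{\theta^2m/\ln(12N)}+\frac{\ln(12N)}{\theta\gamma m}+\frac{T(z)}{m}.
\end{equation}
The first term is at most $\tau_m^*\ln(12N)/\theta$ and contains no measure of dependence. In the other two, $\gamma\ge\gamma_{ps}/2$ is the singular value gap, and $T(z)\le 4t_{mix}$ is the time needed to reach large sets from the end $z$ of the learning sample. The bound holds for every bounded loss and every Polish state space.

Section \ref{secmodel} sets out the model and the concentration inequality that we use. Section \ref{secupper} contains the main result, in deviation and in expectation. In Section \ref{secminimax} we show that no procedure improves on \eqref{new} over the chains with a given mixing time. In Section \ref{secnecessary} we fix the chain and show that neither $1/\gamma$ nor $\sup_zT(z)$ can be replaced by a quantity of smaller order. The longer proofs are collected in the Appendix.

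\section{The model}\label{secmodel}

\subsection{The observed process}
Let $\Y$ be a Polish space, let $p\ge1$, and let $(Y_t)$ be a time homogeneous Markov chain on $\Y$ of order at most $p$.

\begin{dfntn}
The context at time $t$ is $Z_t\coloneqq(Y_{t-1},\dots,Y_{t-p})$, and $X_t\coloneqq(Y_t,Z_t)$. These are first order Markov chains, with kernels denoted by $P$ and $K$ respectively. We assume that $P$ has a stationary law $\pi$, and we write $Q$ for the corresponding law of $X_t$. The law of the process is denoted by $\PP_z$ when $Z_1=z$, and by $\PP_\pi$ when $Z_1$ has law $\pi$.
\end{dfntn}

For a function $f$ on $\Y^p$, we write $\pi f$, $\|f\|$ and $\sd(f)$ for its mean, $L^2$ norm and standard deviation under $\pi$. The operator $P$ preserves the mean and does not increase $\|\cdot\|$ or $\sd$.

\subsection{Prediction functions and loss functions}
Let $L:\Y^2\to[0,1]$ be measurable. A prediction function is a measurable map $g:\Y^p\to\Y$, and its expected loss is $\LL(g)\coloneqq\E_\pi L(g(Z_1),Y_1)$. As in \cite{Garnier}, we assume that some $g^*$ minimizes $\LL$ over all prediction functions.

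\begin{dfntn}
Let $\Delta_g(z)$ and $V_g(z)$ be the mean and the variance of $L(g(z),Y_1)-L(g^*(z),Y_1)$ under $\PP_z$. We set
\[
\ell(g)\coloneqq\pi\Delta_g=\LL(g)-\LL(g^*),\qquad v(g)\coloneqq\pi V_g .
\]
\end{dfntn}

We have $|\Delta_g|\le1$ and $0\le V_g\le\one_{g\ne g^*}$. Moreover $\Delta_g\ge0$ holds $\pi$-almost everywhere, since otherwise replacing $g^*$ by $g$ on $\{\Delta_g<0\}$ would decrease $\LL$.

The candidates $g_1,\dots,g_N$ are computed in an arbitrary way from the learning sample, and we argue conditionally on this sample. The candidates are then fixed functions. After a shift of the time index, the validation sample $(X_1,\dots,X_m)$ has law $\PP_z$, where $z$ consists of the last $p$ learning observations. We put
\[
\hat L_m(g)\coloneqq\frac1m\sum_{t=1}^mL(g(Z_t),Y_t),\qquad
\hat k\in\arg\min_{k\le N}\hat L_m(g_k),\qquad
\tilde k\in\arg\min_{k\le N}\LL(g_k).
\]
Ties go to the smallest index, although the upper bounds hold for any convention. Statements under $\PP_\pi$ concern fixed candidates and a stationary validation sample.

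\subsection{Exponential inequalities}
Two characteristics of the chain enter our bounds.

\begin{dfntn}
The singular value gap, truncated at $1$ for convenience, is
\[
\gamma\coloneqq\min\Bigl(1,\ \inf\bigl\{\|f-Pf\|:\ \pi f=0,\ \|f\|=1\bigr\}\Bigr).
\]
\end{dfntn}

Thus $\gamma\sd(f)\le\|f-Pf\|=\sd(f-Pf)$ for all $f\in L^2(\pi)$. Every finite irreducible chain, periodic or not, has $\gamma>0$.

\begin{dfntn}
For $z\in\Y^p$, an integer $b\ge1$ and $0<\varepsilon<1$, let
\begin{gather*}
q_z(b)\coloneqq\sup_{A:\,\pi(A)\ge1/2}\PP_z(Z_1,\dots,Z_b\notin A),\\
T(z,\varepsilon)\coloneqq\#\{b\ge1:q_z(b)>\varepsilon\},\qquad
T(z)\coloneqq\sum_{b\ge1}q_z(b)=\int_0^1T(z,\varepsilon)\,d\varepsilon .
\end{gather*}
We write $T_\infty\coloneqq\sup_zT(z)$.
\end{dfntn}

The next inequality is of the kind proved in \cite{Huang,Zhu}, and we use it only as a tool. The Appendix gives a short proof with the constants that we need.

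\begin{prpstn}\label{bernstein}
Suppose that $\gamma>0$. Let $\pi f=0$, $\|f\|\le s$, and $|f|\le1$ $\pi$-almost everywhere. For $0\le\lambda\le\gamma/7$ and $u>0$,
\begin{gather}
\E_\pi\exp\Bigl(\lambda\sum_{t=1}^mf(Z_t)\Bigr)\le\frac65\exp\Bigl(\frac{2m\lambda^2s^2}{\gamma}\Bigr),\label{mgf}\\
\PP_\pi\Biggl(\frac1m\sum_{t=1}^mf(Z_t)>\sqrt{\frac{8s^2u}{\gamma m}}+\frac{7u}{\gamma m}\Biggr)\le\frac65e^{-u}.\label{tail}
\end{gather}
\end{prpstn}

The quantities used in \cite{Garnier} are
\[
t_{mix}\coloneqq\min\Bigl\{t\ge1:\sup_xd_{TV}(K^t(x,\cdot),Q)\le\tfrac14\Bigr\},\qquad
\gamma_{ps}\coloneqq\sup_{k\ge1}\frac{1-\varrho_k^2}{k},
\]
where $\varrho_k$ is the norm of $K^k$ on the centered functions of $L^2(Q)$. The following lemma, proved in the Appendix, compares them with ours. Its first item was observed in \cite{Chatterjee}.

\begin{lmm}\label{compare}
\leavevmode
\begin{enumerate}
\item[(i)] $\gamma\ge\gamma_{ps}/2$.
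\item[(ii)] If $t_{mix}<\infty$, then $1/\gamma\le4t_{mix}$, $T_\infty\le4t_{mix}$ and $T(z,\varepsilon)\le t_{mix}\lceil4\ln(1/\varepsilon)\rceil$.
\item[(iii)] If $\gamma>0$ and $\pi(\{z\})>0$, then $T(z)\le17\gamma^{-1}\ln\bigl(4/\pi(\{z\})\bigr)$.
\end{enumerate}
\end{lmm}

\section{Fast rates with an additive cost of dependence}\label{secupper}

\noindent\textit{Noise assumption} $\mathbf{(H)}$:
\begin{itemize}
\item The function $\omega:[0,\infty)\to[0,\infty)$ is non-decreasing. On $(0,\infty)$ it is positive and $\omega(x)/\sqrt x$ is non-increasing.
\item Every candidate satisfies $\sqrt{v(g_k)}\le\omega(\ell(g_k))$.
\end{itemize}

On $(0,\infty)$, the ratio $\omega(x)/x$ is then continuous and strictly decreasing from $\infty$ to $0$. For real $r>0$, let $\tau^*_r$ be the positive solution of $\omega(x)=\sqrt r\,x$. If $c\ge1$, then $\omega(c\tau_r^*)\le\sqrt c\,\omega(\tau_r^*)=\sqrt{r/c}\;c\tau^*_r$, so that
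\begin{equation}\label{scaling}
\tau^*_{r/c}\le c\,\tau^*_r .
\end{equation}

The noise condition of \cite{Garnier} is written with the variance of $\one_{g\neq g^*}$, and the monotonicity of $\omega$ is used there implicitly. That condition is covered by $\mathbf{(H)}$, as the next lemma shows. The proof is in the Appendix.

\begin{lmm}\label{literal}
Let $\Y$ be countable, let $L(y,y')=\one_{y\ne y'}$, and let $\omega$ be as in the first item of $\mathbf{(H)}$. Suppose that $\sd(\one_{g\ne g^*})\le\omega(\ell(g))$ for all $g$. Then $\mathbf{(H)}$ holds with $\bar\omega(x)=\sqrt{7\omega(x)^2+3x}$, and the corresponding rate satisfies $\bar\tau^*_r\le14\tau_r^*+6/r$.
\end{lmm}

The main step is the following proposition, in which the term containing $\omega$ is free of $\gamma$. It is also proved in the Appendix.

\begin{prpstn}\label{prelim}
Assume $\mathbf{(H)}$ and $\gamma>0$. Let $z\in\Y^p$, $0<\delta<1$ and $u=\ln(12N/\delta)$. With $\PP_z$-probability at least $1-\delta$,
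\[
\ell(g_{\hat k})-\ell(g_{\tilde k})\le\sqrt{\frac{32u}{m}}\,\omega(\ell(g_{\hat k}))+\sqrt{\frac{32u\,\ell(g_{\hat k})}{\gamma m}}+\frac{27u}{\gamma m}+\frac{5T(z,\delta/2)}{m}.
\]
Under $\PP_\pi$ the same holds without the last term.
\end{prpstn}

\subsection{Exponential bound and oracle inequality}

\begin{thrm}\label{main}
Assume $\mathbf{(H)}$ and $\gamma>0$. Consider any realization of the learning sample, with final context $z$. Let $0<\theta\le1$, $0<\delta<1$ and $u=\ln(12N/\delta)$. With $\PP_z$-probability at least $1-\delta$,
\begin{equation}\label{deviation}
\ell(g_{\hat k})\le(1+\theta)\left(\ell(g_{\tilde k})+32\,\theta\,\tau^*_{\theta^2m/u}+\frac{60u}{\theta\gamma m}+\frac{5T(z,\delta/2)}{m}\right).
\end{equation}
Moreover, with $\Lambda=\ln(12N)$,
\begin{equation}\label{oracle}
\E_z\,\ell(g_{\hat k})\le(1+\theta)\left(\ell(g_{\tilde k})+45\,\theta\,\tau^*_{\theta^2m/\Lambda}+\frac{85\Lambda}{\theta\gamma m}+\frac{10T(z)}{m}\right).
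\end{equation}
Under $\PP_\pi$, both inequalities hold without their last term.
\end{thrm}

\subsection*{Proof}
Put $x=\ell(g_{\hat k})$ and $\tau=\tau^*_{\theta^2m/u}$, so that $\sqrt{u/m}\,\omega(\tau)=\theta\tau$. The two monotonicity properties of $\omega$ give $\omega(x)\le\omega(\tau)\max(1,\sqrt{x/\tau})$. Hence
\[
\sqrt{\frac{32u}{m}}\,\omega(x)\le\sqrt{32}\,\theta\max(\tau,\sqrt{x\tau})\le\frac{\theta x}4+32\theta\tau,
\qquad
\sqrt{\frac{32ux}{\gamma m}}\le\frac{\theta x}4+\frac{32u}{\theta\gamma m}.
\]
On the event of Proposition \ref{prelim} we therefore have
\[
\Bigl(1-\frac\theta2\Bigr)x\le\ell(g_{\tilde k})+32\theta\tau+\frac{59u}{\theta\gamma m}+\frac{5T(z,\delta/2)}m .
\]
Since $(1-\theta/2)^{-1}\le1+\theta$, this proves \eqref{deviation}.

The right-hand side of \eqref{deviation} bounds the quantile of order $1-\delta$ of $\ell(g_{\hat k})$, so its integral over $\delta\in(0,1)$ bounds the expectation. By \eqref{scaling}, $\tau^*_{\theta^2m/u}\le(u/\Lambda)\tau^*_{\theta^2m/\Lambda}$. Finally,
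\[
\int_0^1\frac u\Lambda\,d\delta=1+\frac1\Lambda\le1.403,\qquad\int_0^1T(z,\delta/2)\,d\delta\le2T(z),
\]
which gives \eqref{oracle}. The proof under $\PP_\pi$ is the same. $\blacksquare$

\begin{rmrk}
By \eqref{scaling}, the noise term $\theta\tau^*_{\theta^2m/\Lambda}$ is at most $\Lambda\tau_m^*/\theta$. It is thus smaller than the leading term of \eqref{old} by at least the factor $t_{mix}/\gamma_{ps}^2$. By Lemma \ref{compare}, the two other terms are at most of order $\Lambda/(\theta\gamma_{ps}m)$ and $t_{mix}/m$. Under the noise condition of \cite{Garnier}, Lemma \ref{literal} gives \eqref{deviation} and \eqref{oracle} with larger numerical constants, because the contribution of $6/r$ is absorbed by the term in $1/\gamma$.
\end{rmrk}

\begin{rmrk}
Consider the Mammen--Tsybakov condition with parameters $0<\alpha\le1$ and $h>0$:
\begin{equation}\label{MT}
\pi(g\ne g^*)\le\bigl(\ell(g)/h\bigr)^\alpha\quad\text{for all }g.
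\end{equation}
Then $\mathbf{(H)}$ holds with $\omega(x)=(x/h)^{\alpha/2}$ and $\tau_r^*=(rh^\alpha)^{-1/(2-\alpha)}$, and \eqref{oracle} reads
\begin{equation}\label{oracleMT}
\E_z\,\ell(g_{\hat k})\le(1+\theta)\left(\ell(g_{\tilde k})+45\left(\frac{\Lambda}{m(\theta h)^\alpha}\right)^{\frac1{2-\alpha}}+\frac{85\Lambda}{\theta\gamma m}+\frac{10T(z)}m\right).
\end{equation}
For $\alpha<1$, the cost of dependence is negligible as $m$ grows. The powers of $\Lambda$ and $1/\theta$ in the leading term are then also smaller than in \eqref{old}.
\end{rmrk}

\begin{rmrk}\label{examples}
Here are two examples with $p=1$ and the misclassification loss. Both satisfy \eqref{MT} with $\alpha=1$ and $h=1/2$.

On $\mathbb Z/S\mathbb Z$ with $S\ge5$, let the chain advance by one step with probability $3/4$ and stay in place otherwise. Fourier diagonalization gives $\gamma=\frac32\sin(\pi/S)$ and $\gamma_{ps}\le\frac34\sin^2(\pi/S)$. The mean time needed to visit all states is less than $4S/3$, so $T_\infty\le4S/3$. Since $t_{mix}\ge1/(2\gamma_{ps})$ by \cite[Proposition 3.4]{Paulin}, the remainder \eqref{old} is at least of order $S^6\Lambda/(\theta m)$. Ours is of order $S\Lambda/(\theta m)$.

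On $\mathbb N$, let the chain move from $z$ to $z+1$ with probability $1/4$ and to $\max(z-1,0)$ otherwise. This queue is reversible with a positive spectral gap, and $\pi(\{z\})=2\cdot3^{-z-1}$. It is not uniformly ergodic, so \cite{Garnier} does not apply. By Lemma \ref{compare}(iii), our remainder is at most of order $(\Lambda/\theta+z)/m$.
\end{rmrk}

\section{Optimality of the rate}\label{secminimax}

We now show that \eqref{oracleMT} cannot be improved, even by a procedure that may return a function outside the list of candidates. The first term below comes from the noise, as in the lower bounds of \cite{Nedelec,Lecue} for independent data. The second comes from long excursions, each of which reveals only one sign. The proof is in the Appendix.

\begin{thrm}\label{minimax}
Let $0<\alpha\le1$, $0<h\le1/4$ and $0<\theta\le1$. Let $d,t,m$ be positive integers with $m\ge d\,\theta^{-2}\max(t,h^{-2})$, and let $N=2^d$. Take $p=1$ and the misclassification loss. There are a finite state space, $N$ prediction functions, and a finite family of chains, all satisfying \eqref{MT} and $t_{mix}\le t+2$, with the following property. For every possibly randomized procedure that maps $(X_1,\dots,X_m)$ to a prediction function $\hat G$, some chain of the family satisfies
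\[
\E_\pi\,\ell(\hat G)\ge(1+\theta)\,\ell(g_{\tilde k})+2^{-13}\left(\left(\frac{d}{m(\theta h)^\alpha}\right)^{\frac1{2-\alpha}}+\frac{t\,d}{\theta m}\right).
\]
\end{thrm}

\begin{rmrk}
If $t_{mix}\le t+2$, Lemma \ref{compare} gives $1/\gamma\le12t$ and $T_\infty\le12t$. Also $\Lambda\le4d$. In the range of Theorem \ref{minimax}, the upper bound \eqref{oracleMT} therefore matches the lower bound up to a numerical constant, simultaneously in $m$, $N$, $t$, $\alpha$, $h$ and $\theta$. The hold-out rule uses none of the last four parameters. The condition on $m$ says exactly that the two terms in the parentheses are at most $\theta h$ and $\theta$ respectively.
\end{rmrk}

\section{Necessary conditions for fast rates}\label{secnecessary}

A minimax bound leaves open the possibility that, for a particular chain, $1/\gamma$ and $T_\infty$ greatly overstate the cost of dependence. We rule this out. The key fact is that every chain with a small gap misses some set for a long time, relative to the mass of that set. We use the convention $1/0=\infty$.

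\begin{prpstn}\label{missed}
If $\pi$ is not a point mass, then
\[
M\coloneqq\sup_{m\ge1}\ \sup_A\ m\,\pi(A)\,\PP_\pi(Z_1,\dots,Z_m\notin A)\ \ge\ \frac1{256\,\gamma}.
\]
\end{prpstn}

The closest earlier result is that of Hermon \cite{Hermon}, who describes the relaxation time of a finite chain by the time needed to enter a large set from its complement. Here the start is stationary and the set may be small. The proof, given in the Appendix, uses truncation at all levels in the manner of the capacitary inequalities of Maz'ya \cite{Mazya}.

Consider the simplest selection problem, with $N=2$, an arbitrary $g_1$, and $g_2=g^*$. The best constants in a bound of order $1/m$ for this problem are
\[
C_\pi\coloneqq\sup_{m,\,g_1}m\,\E_\pi\,\ell(g_{\hat k}),\qquad C_\infty\coloneqq\sup_{m,\,g_1,\,z}m\,\E_z\,\ell(g_{\hat k}).
\]

\begin{thrm}\label{necessary}
Suppose that $\pi$ is not a point mass and that, for some $h>0$,
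\begin{enumerate}
\item[(a)] some prediction function $g^-$ satisfies $\Delta_{g^-}\ge h$ $\pi$-almost everywhere;
\item[(b)] $v(g)\le\ell(g)/h$ for all $g$.
\end{enumerate}
Then
\begin{gather*}
\frac h{256\gamma}\le C_\pi\le\frac{300}h+\frac{600}\gamma,\\
h\max\Bigl(\frac1{256\gamma},\frac{T_\infty}{10}\Bigr)\le C_\infty\le\frac{300}h+\frac{600}\gamma+20T_\infty ,
\end{gather*}
and the lower bounds use only \textup{(a)}. Consequently, a finite constant $C$ such that
\[
\E\,\ell(g_{\hat k})\le(1+\theta)\,\ell(g_{\tilde k})+\frac{C\ln(12N)}{\theta m}
\]
for all $m$, all $0<\theta\le1$ and all finite lists of candidates exists under $\PP_\pi$ if and only if $\gamma>0$. It exists under $\PP_z$, uniformly in $z$, if and only if $\gamma>0$ and $T_\infty<\infty$.
\end{thrm}

\subsection*{Proof}
By (b), $\mathbf{(H)}$ holds with $\omega(x)=\sqrt{x/h}$ and $\tau_r^*=1/(rh)$. Theorem \ref{main} then gives the two sufficiency statements. With $\theta=1$ and $\Lambda=\ln24$, it gives the upper bounds.

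For a set $A$, let $g_1$ equal $g^-$ on $A$ and $g^*$ elsewhere. Then $\ell(g_1)\ge h\pi(A)$. If $Z_1,\dots,Z_m\notin A$, the two candidates have the same empirical loss and $\hat k=1$. So, for any initial law,
\begin{equation}\label{unseen}
\E\,\ell(g_{\hat k})\ge h\,\pi(A)\,\PP(Z_1,\dots,Z_m\notin A).
\end{equation}
Proposition \ref{missed} now gives $C_\infty\ge C_\pi\ge h/(256\gamma)$.

Put $q(b)=\sup_zq_z(b)$ and $R=\sup_{b\ge1}b\,q(b)$. By \eqref{unseen}, $C_\infty\ge hR/2$, and we may assume $R<\infty$. Some set has mass in $[1/2,1)$, and starting outside it shows that $R\ge q(1)=1$. The Markov property gives $q(b+b')\le q(b)q(b')$. With $b_0=\lceil2R\rceil$ we have $q(b_0)\le1/2$, hence
\[
T_\infty\le\sum_{b\ge1}2^{-\lfloor b/b_0\rfloor}=2b_0-1\le4R+1\le5R .
\]
Thus $C_\infty\ge hT_\infty/10$. The necessity statements follow from the lower bounds. $\blacksquare$

\begin{rmrk}
Let $\Y$ be countable and let $L$ be the misclassification loss. Conditions (a) and (b) both hold when, in each context, the probability of the most likely next state exceeds that of every other state by at least $h$. For every such chain with $\pi$ not a point mass, $C_\pi$ is of order $1/\gamma$ and $C_\infty$ is of order $1/\gamma+T_\infty$, up to factors depending only on $h$. For instance, the factor $S$ in Remark \ref{examples} is the true one.
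\end{rmrk}

\begin{rmrk}
The lower bounds do not rest on the convention for ties. On the event in \eqref{unseen}, the two candidates make identical predictions along the validation sample. A rule that sees the candidates only through these predictions therefore satisfies \eqref{unseen} with an extra factor $1/2$ for one of the two orderings of the list.
\end{rmrk}

\section{Appendix}

\subsection{Proof of Proposition \ref{bernstein}}
After a change on a null set, we may assume $|f|\le1$ everywhere. Let
\[
r=\pi e^{\lambda f}+\frac5{4\gamma}\sd(e^{\lambda f})^2,\qquad w=e^{\lambda f}/r .
\]
For $|x|\le1/7$ we have $e^x\le1+x+0.53x^2$ and $(e^x-1)^2\le1.16x^2$. With Jensen's inequality and $\gamma\le1$, this gives $1\le r\le1+2\lambda^2\|f\|^2/\gamma$. In particular $e^{-\gamma/7-2\gamma/49}\le w\le e^{\gamma/7}$. Using $r\ge1$ again, we obtain
\begin{equation}\label{wprop}
|w-1|\le\frac\gamma5,\qquad\pi w-1+\frac5{4\gamma}\sd(w)^2\le0 .
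\end{equation}
Define $\varphi_0=1$ and $\varphi_{j+1}=P(w\varphi_j)$, so that $\varphi_j(z)=\E_z\prod_{t=2}^{j+1}w(Z_t)$. The left-hand side of \eqref{mgf} equals $r^m\,\pi\varphi_m$. It suffices to prove that $\pi\varphi_m\le6/5$.

We first bound $\sd(\varphi_m)$ as in \cite{Huang}. We have $P\varphi_m(z)=\E_z\prod_{t=3}^{m+2}w(Z_t)$. The ratio of this product to the one defining $\varphi_m$ is $w(Z_{m+2})/w(Z_2)$, which is within $\gamma/2$ of $1$ by \eqref{wprop}. Hence $|P\varphi_m-\varphi_m|\le\gamma\varphi_m/2$, so $\sd(\varphi_m)\le\|\varphi_m\|/2$. Equivalently,
\begin{equation}\label{sdphi}
\sd(\varphi_m)\le\pi\varphi_m/\sqrt3 .
\end{equation}

Next, let $U=\varphi_0+\dots+\varphi_{m-1}$. Then $P(wU)=U+\varphi_m-1$, that is,
\begin{equation}\label{poisson}
U-PU=P\bigl((w-1)U\bigr)-\varphi_m+1 .
\end{equation}
Write $(w-1)U=(\pi U)(w-1)+(w-1)(U-\pi U)$ and take standard deviations in \eqref{poisson}:
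\[
\gamma\sd(U)\le(\pi U)\sd(w)+\frac\gamma5\sd(U)+\sd(\varphi_m).
\]
Thus $\sd(U)\le\frac5{4\gamma}\bigl((\pi U)\sd(w)+\sd(\varphi_m)\bigr)$. Taking means in \eqref{poisson}, we get
\begin{align*}
\pi\varphi_m-1&\le(\pi U)(\pi w-1)+\sd(w)\sd(U)\\
&\le(\pi U)\Bigl(\pi w-1+\frac5{4\gamma}\sd(w)^2\Bigr)+\frac5{4\gamma}\sd(w)\sd(\varphi_m)\le\frac{\pi\varphi_m}{4\sqrt3},
\end{align*}
by \eqref{wprop} and \eqref{sdphi}. So $\pi\varphi_m\le6/5$, which proves \eqref{mgf}.

By Markov's inequality, the sum $\sum_tf(Z_t)$ exceeds $u/\lambda+2m\lambda s^2/\gamma$ with probability at most $\frac65e^{-u}$. The choice $\lambda=\min\bigl(\gamma/7,\sqrt{u\gamma/(2ms^2)}\bigr)$ gives \eqref{tail}. $\blacksquare$

\subsection{Proof of Lemma \ref{compare}}
Write $Z_{t+1}=\psi(X_t)$, where $\psi$ deletes the last coordinate. Then $\pi$ is the image of $Q$ under $\psi$, and $K(f\circ\psi)=(Pf)\circ\psi$.

(i) Let $\pi f=0$, $\|f\|=1$ and $F=f\circ\psi$. For every $k\ge1$,
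\[
k\|f-Pf\|=k\|F-KF\|_{L^2(Q)}\ge\|F-K^kF\|_{L^2(Q)}\ge1-\varrho_k\ge\frac{1-\varrho_k^2}2 .
\]
As $\gamma_{ps}\le1$, the claim follows.

(ii) A uniformly ergodic chain satisfies $\gamma_{ps}\ge1/(2t_{mix})$ by \cite[Proposition 3.4]{Paulin}, which gives the first bound. If $\pi(A)\ge1/2$, then $P^{t_{mix}}(z,A)\ge1/4$ for all $z$. Therefore $q_z(b)\le(3/4)^{\lfloor(b-1)/t_{mix}\rfloor}$, and the two other bounds follow.

(iii) Let $\pi(A)\ge1/2$. Apply \eqref{mgf} with $f=\pi(A)-\one_A$, $s=1/2$ and $\lambda=\gamma/7$:
\[
\PP_\pi(Z_1,\dots,Z_b\notin A)\le\frac65\exp\Bigl(-\frac{b\gamma}{14}+\frac{b\gamma}{98}\Bigr)\le\frac65e^{-b\gamma/17}.
\]
Since $\PP_z\le\PP_\pi/\pi(\{z\})$, we obtain
\[
T(z)\le\int_0^\infty\min\Bigl(1,\frac{6e^{-x\gamma/17}}{5\pi(\{z\})}\Bigr)dx=\frac{17}\gamma\ln\frac{6e}{5\pi(\{z\})}\le\frac{17}\gamma\ln\frac4{\pi(\{z\})}.\quad\blacksquare
\]

\subsection{Proof of Lemma \ref{literal}}
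Let $D=\{g\ne g^*\}$. Since $v(g)\le\pi(D)$, it suffices to bound $\pi(D)$ by $7\omega(\ell(g))^2+3\ell(g)$. If $\pi(D)\le4/5$, then $\pi(D)\le5\sd(\one_D)^2\le5\omega(\ell(g))^2$.

Suppose that $\pi(D)>4/5$ and that some $D'\subset D$ has mass in $[1/5,4/5]$. Let $g'$ equal $g$ on $D'$ and $g^*$ elsewhere. Then $4/25\le\omega(\ell(g'))^2\le\omega(\ell(g))^2$, so $1\le7\omega(\ell(g))^2$.

In the remaining case, $D$ contains a point $z$ of mass greater than $4/5$; otherwise, adding its points one at a time would produce such a $D'$. Stationarity gives $\pi(\{z\})P(z,\{z\})\ge2\pi(\{z\})-1$, hence $P(z,\{z\})\ge3/4$. So one state follows $z$ with probability at least $3/4$, and this state is $g^*(z)$. Therefore $\Delta_g(z)\ge1/2$, $\ell(g)\ge2/5$, and $1\le3\ell(g)$.

The function $\bar\omega$ has the required monotonicity properties. At $x=14\tau_r^*+6/r$ we have $\omega(x)^2\le r\tau^*_rx$, so $\bar\omega(x)^2\le x(7r\tau_r^*+3)\le rx^2$. Thus $\bar\tau_r^*\le x$. $\blacksquare$

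\subsection{Proof of Proposition \ref{prelim}}
Write $\Delta_k,V_k,\ell_k,v_k$ for the quantities attached to $g_k$. Put $a=u/m$ and $b=T(z,\delta/2)$, which we may assume finite. Let $\epsilon_k=1$ for $k=\tilde k$ and $\epsilon_k=-1$ otherwise. These signs are not random.

\emph{The contexts, from a stationary start.}
Let $B$ be the set of sequences $(z_1,\dots,z_m)$ such that, for some $k$,
\[
\epsilon_k\Bigl(\frac1m\sum_{t=1}^m\Delta_k(z_t)-\ell_k\Bigr)>\sqrt{\frac{8a\ell_k}\gamma}+\frac{7a}\gamma
\qquad\text{or}\qquad
\frac1m\sum_{t=1}^mV_k(z_t)>2v_k+\frac{9a}\gamma .
\]
The functions $\Delta_k$ and $V_k$ lie in $[0,1]$ $\pi$-almost everywhere, so their variances are at most $\ell_k$ and $v_k$. Also $\sqrt{8av_k/\gamma}\le v_k+2a/\gamma$. By \eqref{tail} and the union bound,
\[
\PP_\pi\bigl((Z_1,\dots,Z_m)\in B\bigr)\le2.4Ne^{-u}.
\]

\emph{The contexts, from $z$.}
By Markov's inequality, the set
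\[
A=\bigl\{z':\PP_{z'}\bigl((Z_1,\dots,Z_m)\in B\bigr)\le4.8Ne^{-u}\bigr\}
\]
has $\pi(A)\ge1/2$. Let $\nu=\inf\{j\ge0:Z_{j+1}\in A\}$. Since $q_z$ is non-increasing, $\PP_z(\nu>b)\le q_z(b+1)\le\delta/2$. By the strong Markov property, with probability at least $1-\delta/2-4.8Ne^{-u}$ we have both $\nu\le b$ and $(Z_{\nu+1},\dots,Z_{\nu+m})\notin B$. To pass from the window $\{\nu+1,\dots,\nu+m\}$ to $\{1,\dots,m\}$, we exchange at most $b$ indices. As $|\Delta_k|\le1$ and $0\le V_k\le1$ everywhere, on this event we have, for all $k$,
\begin{gather}
\epsilon_k\Bigl(\frac1m\sum_{t=1}^m\Delta_k(Z_t)-\ell_k\Bigr)\le\sqrt{\frac{8a\ell_k}\gamma}+\frac{7a}\gamma+\frac{2b}m,\label{drift}\\
\frac1m\sum_{t=1}^mV_k(Z_t)\le2v_k+\frac{9a}\gamma+\frac bm.\label{bracket}
\end{gather}

\emph{The noise.}
Let $\xi_{k,t}=L(g_k(Z_t),Y_t)-L(g^*(Z_t),Y_t)-\Delta_k(Z_t)$, so that $|\xi_{k,t}|\le2$. The chain has order at most $p$. Hence, given $(Z_1,Y_1,\dots,Y_{t-1})$, the variable $\xi_{k,t}$ has mean $0$ and variance $V_k(Z_t)$, whatever the initial law. Let $\lambda_k=\min\bigl(1/2,\sqrt{a/(2v_k)}\bigr)$, with $\lambda_k=1/2$ if $v_k=0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
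\[
\exp\Bigl(\lambda_k\epsilon_k\sum_{t\le j}\xi_{k,t}-\lambda_k^2\sum_{t\le j}V_k(Z_t)\Bigr),\qquad j\ge0,
\]
is a supermartingale, as in Freedman \cite{Freedman}. So, with probability at least $1-Ne^{-u}$, for all $k$,
\[
\frac{\epsilon_k}m\sum_{t=1}^m\xi_{k,t}\le\frac{\lambda_k}m\sum_{t=1}^mV_k(Z_t)+\frac a{\lambda_k}.
\]
We have $2\lambda_kv_k\le\sqrt{2av_k}$ and $a/\lambda_k\le2a+\sqrt{2av_k}$. If \eqref{bracket} also holds, it follows that
\begin{equation}\label{noise}
\frac{\epsilon_k}m\sum_{t=1}^m\xi_{k,t}\le\sqrt{8av_k}+\frac{13a}{2\gamma}+\frac b{2m}.
\end{equation}

\emph{Conclusion.}
The total probability of failure is at most $\delta/2+5.8Ne^{-u}\le\delta$. Outside the failure event, adding \eqref{drift} and \eqref{noise} and using $\mathbf{(H)}$ gives, for all $k$,
\[
\epsilon_k\bigl(\hat L_m(g_k)-\hat L_m(g^*)-\ell_k\bigr)\le\Psi(\ell_k),\qquad
\Psi(x)\coloneqq\sqrt{8a}\,\omega(x)+\sqrt{\frac{8ax}\gamma}+\frac{27a}{2\gamma}+\frac{5b}{2m}.
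\]
If $\hat k=\tilde k$ there is nothing to prove. Otherwise, add the inequalities for $\hat k$ and $\tilde k$ and use $\hat L_m(g_{\hat k})\le\hat L_m(g_{\tilde k})$. As $\Psi$ is non-decreasing,
\[
\ell_{\hat k}-\ell_{\tilde k}\le\Psi(\ell_{\hat k})+\Psi(\ell_{\tilde k})\le2\Psi(\ell_{\hat k}),
\]
which is the claim. Under $\PP_\pi$, the first step already gives \eqref{drift} and \eqref{bracket} with $b=0$. $\blacksquare$

\subsection{Proof of Theorem \ref{minimax}}
We follow the hypercube method of Assouad, with the testing inequality of Le Cam (see \cite[Chapter 2]{Tsybakov}). The construction depends on an integer $1\le s\le t$ and on numbers $0<\varepsilon\le1$ and $0<\rho\le1/256$, chosen at the end so that
\begin{equation}\label{constraint}
(s=1\ \text{ or }\ \varepsilon=1)\qquad\text{and}\qquad\rho\,\varepsilon^2\le\frac{ds}{256\,\theta^2m}.
\end{equation}
Fix an integer $D\ge16(m+2)^2/\theta$.

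\emph{The chains.}
The states are a point $o$ and the quadruples $(i,j,r,y)$ with $1\le i\le d$, $1\le j\le D$, $0\le r\le s$ and $y\in\mathbb Z/3\mathbb Z$. A quadruple with $r<s$ is called active. Let $\beta=\rho/(s-\rho(s+1))$, so that $\beta(s+1)\le2\rho/(1-2\rho)<1/100$. To each array of signs $\eta=(\eta_{ij})\in\{-1,1\}^{d\times D}$ we attach the following chain.
\begin{itemize}
\item From $o$, it stays at $o$ with probability $1-\beta$. Otherwise it starts an excursion at $(i,j,0,y)$, with $(i,j,y)$ uniform.
\item From an active state $(i,j,r,y)$, it moves to $(i,j,r+1,y+\zeta)$, where the step $\zeta\in\{-1,1\}$ has mean $\varepsilon\eta_{ij}$.
\item From $(i,j,s,y)$, it returns to $o$.
\end{itemize}
The steps preserve the uniform law on $\mathbb Z/3\mathbb Z$. So the stationary law does not depend on $\eta$: it gives mass $1/(1+\beta(s+1))$ to $o$ and is uniform on the other states. Each level $r$ has mass $\rho/s$, and the active states have total mass $\rho$.

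From any state, the chain is at $o$ after $s+1$ transitions unless one of them started a new excursion. Its law at that time, like $\pi$, thus gives mass at least $1-\beta(s+1)$ to $o$, and the two laws are within $1/100$ in total variation. The pair $X_t$ needs one more transition, so $t_{mix}\le s+2\le t+2$.

The function $g^*$ predicts $(i,j,r+1,y+\eta_{ij})$ at an active state and $o$ elsewhere. Any other prediction has conditional excess loss at least $\varepsilon$ at an active state, and at least $1/2$ elsewhere. For $\sigma\in\{-1,1\}^d$, define the candidate $g_\sigma$ like $g^*$, with $\sigma_i$ in place of $\eta_{ij}$. These $N$ functions do not depend on $\eta$.

\emph{The prior.}
Let $\vartheta=\min(1,8\theta)$. Draw $\sigma$ uniformly and, given $\sigma$, draw the $\eta_{ij}$ independently with means $\vartheta\sigma_i$. From now on, $\E$ and $\PP$ include this randomness. The excess loss $\ell(g_\sigma)$ is $\rho\varepsilon$ times the proportion of pairs $(i,j)$ with $\eta_{ij}\ne\sigma_i$. Therefore
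\begin{equation}\label{bias}
\E\,\ell(g_{\tilde k})\le\E\,\ell(g_\sigma)=\rho\varepsilon\,\frac{1-\vartheta}2 .
\end{equation}
Let $(I,J,R,W)$ be a uniform active state, independent of everything else. Put $\hat\eta=1$ if $\hat G$ predicts $(I,J,R+1,W+1)$ at this state, and $\hat\eta=-1$ otherwise. If $\hat\eta\ne\eta_{IJ}$, then $\hat G$ differs from $g^*$ there. Hence
\begin{equation}\label{guess}
\E\,\ell(\hat G)\ge\rho\varepsilon\,\PP(\hat\eta\ne\eta_{IJ}).
\end{equation}

\emph{Reduction to a test.}
Let $\mathcal S$ consist of the observed path $(Y_0,\dots,Y_m)$ with the coordinate $y$ removed, the first observed value of $y$ in each excursion, the state $(I,J,R,W)$, and the randomization of the procedure. Then $\mathcal S$ is independent of $(\sigma,\eta)$. By \eqref{constraint}, all the steps of one excursion are equal. So the sample is determined by $\mathcal S$ and one sign for each excursion that has an observed step.

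Let $n$ be the number of these excursions with $i=I$; it is a function of $\mathcal S$. Each of them is either active at $Y_0$ or starts at one of $Y_1,\dots,Y_{m-1}$. Since $s\le m$,
\[
\E n\le\frac1d\Bigl(\rho+\frac{m\rho}s\Bigr)\le\frac{2\rho m}{ds},\qquad\text{and so}\qquad\varepsilon^2\vartheta^2\,\E n\le\frac12
\]
by \eqref{constraint}. Let $\mathcal C$ be the event that $J$ and the labels $j$ of the observed excursions are all distinct. It is determined by $\mathcal S$, and $\PP(\mathcal C^c)\le(m+2)^2/D\le\theta/16$.

Condition on $\mathcal S$, on the event $\mathcal C$. Given $\sigma$, the observed signs and $\eta_{IJ}$ are independent. The sign of an excursion with first coordinate $i$ has mean $\varepsilon\vartheta\sigma_i$, and $\eta_{IJ}$ has mean $\vartheta\sigma_I$. Consequently
\[
\PP(\hat\eta\ne\eta_{IJ}\mid\mathcal S)=\frac{1-\vartheta}2+\vartheta\,\PP(\hat\eta\ne\sigma_I\mid\mathcal S).
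\]
The signs with $i\ne I$ are independent of $\sigma_I$ and of the signs with $i=I$. Let $\mu_\pm$ be the laws of $n$ independent signs with mean $\pm\varepsilon\vartheta$. Le Cam's inequality gives
\begin{align*}
\PP(\hat\eta\ne\sigma_I\mid\mathcal S)&\ge\frac12\sum_x\min(\mu_+(x),\mu_-(x))\ge\frac14\Bigl(\sum_x\sqrt{\mu_+(x)\mu_-(x)}\Bigr)^2\\
&=\frac{(1-\varepsilon^2\vartheta^2)^n}4\ge\frac{1-n\varepsilon^2\vartheta^2}4 .
\end{align*}
Averaging over $\mathcal S$, we find $\PP(\hat\eta\ne\eta_{IJ})\ge(1-\vartheta)/2+\vartheta/8-\theta/16$. With \eqref{bias} and \eqref{guess},
\begin{equation}\label{regret}
\E\bigl(\ell(\hat G)-(1+\theta)\ell(g_{\tilde k})\bigr)\ge\rho\varepsilon\Bigl(\frac\vartheta8-\frac{\theta(1-\vartheta)}2-\frac\theta{16}\Bigr)\ge\frac{\rho\varepsilon\theta}{16},
\end{equation}
as one checks separately for $\vartheta=8\theta$ and $\vartheta=1$. Since this is an average over $\eta$, the same bound holds for some fixed $\eta$.

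\emph{The noise term.}
Let $\rho_0=\bigl(d/(\theta^2h^2m)\bigr)^{\alpha/(2-\alpha)}\le1$, and take
\[
s=1,\qquad\rho=\rho_0/256,\qquad\varepsilon=h\rho_0^{1/\alpha-1}\le1/4 .
\]
Then \eqref{constraint} holds with equality. If $q=\pi(g\ne g^*)$, then
\[
\ell(g)\ge\Phi(q)\coloneqq\varepsilon\min(q,\rho)+\tfrac12(q-\rho)_+ .
\]
The convex function $q\mapsto hq^{1/\alpha}$ is at most $\Phi$ at $0$, $\rho$ and $1$, and $\Phi$ is affine between these points. So $hq^{1/\alpha}\le\ell(g)$, which is \eqref{MT}. The bound \eqref{regret} equals
\[
2^{-12}\,\theta h\rho_0^{1/\alpha}=2^{-12}\left(\frac d{m(\theta h)^\alpha}\right)^{\frac1{2-\alpha}}.
\]

\emph{The dependence term.}
Take $s=t$, $\varepsilon=1$ and $\rho=dt/(256\theta^2m)\le1/256$. Again \eqref{constraint} holds with equality, and $\ell(g)\ge q/2\ge hq^{1/\alpha}$ gives \eqref{MT}. The bound \eqref{regret} equals $2^{-12}\,td/(\theta m)$.

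We keep the construction with the larger bound, which is at least half the sum of the two. $\blacksquare$

\subsection{Proof of Proposition \ref{missed}}
We may assume $M<\infty$. Let $f$ be a bounded measurable function with median $0$ under $\pi$, and let $F=f-Pf$. Fix $s>0$ and put
\[
A=\{f\ge2s\},\qquad J=\pi\bigl(|F|\one_{f>s}\bigr),\qquad\varphi=(f-s)_+,\qquad\chi=(P\varphi-\varphi)_+ .
\]
On $\{f\le s\}$ we have $\varphi-P\varphi\le0$. On $\{f>s\}$ we have $\varphi-P\varphi\le F$, because $P\varphi\ge Pf-s$. Since $\pi(\varphi-P\varphi)=0$, it follows that
\[
\pi\chi=\pi\bigl((\varphi-P\varphi)_+\bigr)\le J .
\]
Let $\bar\varphi=\min(\varphi,s)$. This function is nonnegative, equals $s$ on $A$, and satisfies $\pi\bar\varphi\le s/2$ by the choice of the median. Moreover $P\bar\varphi\le\min(P\varphi,s)\le\bar\varphi+\chi$. So $\bar\varphi(Z_t)-\sum_{1\le j<t}\chi(Z_j)$ is a supermartingale. Stop it at the first visit to $A$, or at time $m$ if that comes first. This gives
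\[
s\,\PP_\pi(Z_t\in A\text{ for some }t\le m)\le\frac s2+(m-1)J .
\]
If $J>0$, take $m=1+\lfloor s/(4J)\rfloor$. The chain then misses $A$ with probability at least $1/4$, and $m\ge s/(4J)$, so $M\ge s\pi(A)/(16J)$. If $J=0$, it misses $A$ with probability at least $1/2$ for every $m$, so $\pi(A)=0$. In both cases,
\[
s\,\pi(f\ge2s)\le16M\,\pi\bigl(|F|\one_{f>s}\bigr).
\]
Integrating over $s>0$ yields $\pi(f_+^2)/8\le16M\,\pi(|F|f_+)$. We add the same inequality for $-f$ and apply the Cauchy--Schwarz inequality to get $\|f\|^2\le128M\|F\|\,\|f\|$. As $\sd(f)\le\|f\|$,
\[
\sd(f)\le128M\,\|f-Pf\| .
\]
Adding a constant to $f$ changes neither side. The inequality therefore holds for all bounded $f$, and by density on all of $L^2(\pi)$. Since $\pi$ is not a point mass, the infimum $\gamma_0$ in the definition of $\gamma$ is over a nonempty set, and $1/(128M)\le\gamma_0\le2$. Hence $\gamma=\min(1,\gamma_0)\ge\gamma_0/2\ge1/(256M)$. $\blacksquare$

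\end{document}
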